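\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}

\title{On Best Arm Retention with Arbitrarily Correlated Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Best Arm Retention (BAR), a player samples $n$ arms and keeps $m$ of them, one of which should be nearly optimal. This paper studies BAR when the arms are observed together and their noise is Gaussian with an arbitrary known covariance. No constant in our main bounds depends on $n$ or on the covariance.
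\begin{itemize}
\item We characterize $(\eps,\delta)$-BAR and $r$-BAR for every covariance, up to a constant factor in the number of samples and an exponent arbitrarily close to $1$ in $m$. The governing quantity is a new functional of a Gaussian vector, which we call the handicap number.
\item We prove that clustering the arms in advance and keeping the leader of each cluster matches every algorithm, provided that $m$ is raised to a power slightly above $2$. The exponent $2$ is sharp. Unlike identification, retention is not determined by the canonical metric up to constant distortion.
\item We transfer the characterization to linear bandits with known offsets on any finite action set, losing a factor of the dimension against adaptive algorithms.
\end{itemize}
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Pure exploration often serves as the first stage of a longer task. A streaming algorithm must decide which arms stay in memory, and an experimenter must decide which candidates go to a second trial. In such cases there is no need to name the best arm, as in \emph{Best Arm Identification} (BAI). It is enough not to discard it. This is the problem of \emph{Best Arm Retention} (BAR)~\cite{AW22,HYZ24}.

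Chen, He and Zhang~\cite{CHZ25} studied two versions of the problem. In $(\eps,\delta)$-BAR, the $m$ retained arms must include an $\eps$-optimal arm with probability $1-\delta$. In $r$-BAR, the best retained arm must be within $r$ of the optimum in expectation. For $n$ unrelated arms with bandit feedback, they showed that $r$-BAR takes $\Theta\big((n-m)^3/(nr)^2\big)$ samples. Thus keeping half of the arms saves only a constant factor over keeping one.

Large families of arms are rarely unrelated. Models are compared on the same validation data, systems are simulated with common random numbers, and the arms of a linear bandit share one parameter. Here a short list can save a polynomial factor, and the saving depends on the correlations. We ask how large it is for an arbitrary correlation structure.

In our model, each round reveals $\mu+G$. The mean vector $\mu\in\R^n$ is unknown and arbitrary, and $G\sim N(0,\Sigma)$ is drawn afresh with $\Sigma$ known. The sample complexity is the least worst-case expected number of rounds. For $m=1$, the natural measure of difficulty is the Gaussian width $\E\max_iG_i$.

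To describe its replacement, think of $G$ as the outcome of a race, and give arm $i$ a head start $b_i$. Call $b\in\R^n$ \emph{$(M,\tau)$-fair} if every arm has a chance of at least $1/M$ to finish within $\tau$ of the winner:
\[
\Prob\Big[b_i+G_i\ge\max_j\,(b_j+G_j)-\tau\Big]\ge\frac1M\qquad\text{for all }i\in[n].
\]
The \emph{handicap number} is
\[
\Psi_M=\inf\{\tau>0:\text{ an $(M,\tau)$-fair vector exists}\}.
\]
Our main result says that the sample complexity is $\Psi_M^2/\eps^2$ with $M=m^{1\pm\eta}$. Throughout, $c$ and $C$ are positive universal constants, and $c_\eta,C_\eta$ depend only on $\eta$.

\begin{theorem}\label{thm:pac}
Let $\eta\in(0,1]$ and $\delta\in(0,\frac12]$, and let $m\ge1$ and $M\ge2$ be integers. For every $\Sigma$, the sample complexity of $(\eps,\delta)$-BAR is
\begin{enumerate}[(a)]
\item at most $1+\dfrac{49\,\Psi_M^2}{\eta^2\eps^2}$, if $m\ge M^{1+\eta}\log\frac2\delta$ and $\delta\ge M^{-6}$;
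\item at least $\dfrac{c\,\eta^2\,\Psi_M^2}{\eps^2}$, if $M\ge(10m)^{1+\eta}$.
\end{enumerate}
\end{theorem}

One may also take $\eta=1/\log m$. For constant $\delta$, both thresholds on $M$ are then within a constant factor of $m$, and only powers of $\log m$ are lost in the number of rounds. The same quantity governs the expected gap.

\begin{theorem}\label{thm:rbar}
For every $\Sigma$ and $\eta,m,M$ as above, the sample complexity of $r$-BAR is
\begin{enumerate}[(a)]
\item at most $1+\dfrac{256\,\Psi_M^2}{\eta^2r^2}$, if $m\ge10M^{1+\eta}\log M$;
\item at least $\dfrac{c\,\eta^2\,\Psi_M^2}{r^2}$, if $M\ge(10m)^{1+\eta}$.
\end{enumerate}
\end{theorem}

Both theorems rest on a dichotomy. If a fair vector exists, we add it to the empirical means, perturb the result $m$ times and keep the $m$ winners. If none exists, a fixed point argument gives a prior under which every arm is unlikely to be nearly optimal. The difficulty is that a player with very many arms to choose from might still find one that the data make likely. We rule this out by showing, through the functional Santal\'o inequality, that only $\mathrm{poly}(m)$ arms can be substantially different.

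The most obvious way to use correlation is to split the arms into $m$ clusters before sampling, and to keep the empirical leader of each. The quality of this \emph{clustering algorithm} is measured by
\[
W_m=\min_{\mathcal P}\ \max_{A\in\mathcal P}\ \E\max_{i\in A}G_i,
\]
where $\mathcal P$ ranges over partitions of $[n]$ into at most $m$ cells. We determine how far it can be from optimal.

\begin{theorem}\label{thm:cluster}
Let $\kappa=1$ if $(i,j)\mapsto\Var(G_i-G_j)$ satisfies the triangle inequality, and let $\kappa=2$ otherwise. For $\eta\in(0,1]$ and $N=\lceil Cm^{\kappa+\eta}\rceil$, the sample complexity of $r$-BAR lies between
\[
\frac{c_\eta W_N^2}{r^2}\qquad\text{and}\qquad1+\frac{W_m^2}{r^2}.
\]
The value $\kappa=2$ cannot be lowered in the general case.
\end{theorem}

The case $\kappa=1$ includes every family of sets, such as paths or matchings, in which the noise of an arm is a sum of independent noises on its elements. In general, the gap between $m$ and $m^2$ is not a defect of $W_m$. Section~\ref{sec:diff} gives two covariances whose canonical metrics agree within a factor $\sqrt3$, yet one needs $n^{1/2+o(1)}$ retained arms where the other needs $n/2$. A characterization must therefore look beyond metric entropy and generic chaining, as $\Psi_M$ does.

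Section~\ref{sec:linear} applies these results to bandit feedback. Our bounds do not locate $m$ exactly, so they complement the results of~\cite{CHZ25} for $m$ close to $n$ and do not contain them.

\subsection*{Related Work}

Selecting a subset that contains the best population is a classical problem~\cite{Gup65}, and the version with a fixed subset size goes back at least to~\cite{DS68}. Procedures for common random numbers were developed in~\cite{NM95}. With $b=0$, the probability in our definition of fairness is the one that calibrates the rules of Bechhofer~\cite{Bec54} and Gupta. We optimize it over $b$ and use it at level $1/M$, far from the usual level near one.

For $m=1$, Katz-Samuels et al.~\cite{KJKJ20} brought the Gaussian width into pure exploration. Maiti, Xu and Jamieson~\cite{MXJ26} showed that it governs non-adaptive $\eps$-BAI in linear bandits, and studied what adaptivity can gain. The width is a metric quantity by the majorizing measure theorem~\cite{Tal87}, for which Zadik~\cite{Zad26} recently gave a Bayesian proof.

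For $m>1$, the closest work is by Zhou, Kozdoba and Mannor~\cite{ZKM25}. They choose representative actions for a family of bandits by collecting the optimal actions of sampled instances, and analyze the choice through coverings of a Gaussian process. De et al.~\cite{DNOS24} approximate a Gaussian supremum by a shifted maximum over few coordinates. In both works the subset serves a given distribution, whereas ours is computed from data and must work for every mean vector. The quadratic advantage over clustering in low dimension is familiar from polytope approximation~\cite{Dud74,BI75}. Theorem~\ref{thm:cluster} shows that no larger advantage is possible in any dimension.

Several ingredients have precedents. Perturbed leaders come from online learning~\cite{KV05}, and inflating the perturbation is standard in Thompson sampling~\cite{AG13}. Equalizing the probabilities of winning outright is semi-discrete optimal transport~\cite{AHA98}. The fractional covering number of~\cite{CFH24} asks for a distribution over arms that serves every instance, and fairness reverses these two roles. Lemma~\ref{lem:polar} is in the spirit of the links between small ball probabilities and entropy~\cite{KL93,AMS04}.

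We know of no earlier characterization of retention for general covariances.

\section{Notation and Preliminaries}

Logarithms are natural and $|\cdot|$ is the Euclidean norm on vectors. Let $\gamma$ be the standard Gaussian measure on $\R^d$, and let $g\sim\gamma$. A pair $(\theta,y)$ is \emph{$\rho$-correlated} if $\theta=\rho y+\sqrt{1-\rho^2}\,\xi$ for independent $y,\xi\sim\gamma$. This relation is symmetric. For $E\subseteq\R^d$, write $P_\rho E(y)=\Prob[\theta\in E\mid y]$.

\begin{fact}[Gaussian concentration, see~\cite{BLM13}]\label{fact:conc}
If $F$ is $s$-Lipschitz, then $\Var F(g)\le s^2$, and each tail of $F(g)-\E F(g)$ beyond $u$ has probability at most $e^{-u^2/2s^2}$. For $N$ such functions, $\E\max_l(F_l(g)-\E F_l(g))\le s\sqrt{2\log N}$.
\end{fact}

\begin{fact}[Hypercontractivity and its reverse~\cite{Nel73,Bor82}]\label{fact:hyper}
Let $\gamma(E)>0$.
\begin{enumerate}[(a)]
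\item For $q\ge1$, $\big(\E\,P_\rho E(g)^q\big)^{1/q}\le\gamma(E)^{1/(1+\rho^2(q-1))}$.
\item For $p\in(0,1)$, $a>0$ and $\rho^2\le\frac{1-p}{1+a}$, $\E\,P_\rho E(g)^{-a}\le\gamma(E)^{-a/p}$.
\end{enumerate}
\end{fact}

\begin{fact}[Functional Santal\'o inequality~\cite{AKM04,Leh09}]\label{fact:santalo}
Let $f,h:\R^d\to[0,\infty)$ be integrable, with $\int uf(u)\,du=0$ and $f(u)h(v)\le e^{-\ip uv}$ for all $u,v$. Then $\int f\cdot\int h\le(2\pi)^d$.
\end{fact}

\subsection{Best Arm Retention with Correlated Arms}

Write $\Sigma=XX^{\top}$, where $X$ has rows $x_1,\dots,x_n\in\R^d$, so that $G=Xg$. We assume that the $x_i$ are distinct, since arms with identical noise are compared exactly in one round. The \emph{distance} between arms $i$ and $j$ is $|x_i-x_j|=\sqrt{\Var(G_i-G_j)}$. This is the canonical metric. The \emph{width} of a set of arms is $w(A)=\E\max_{i\in A}\ip{x_i}g$.

For $v\in\R^n$, let $\gap_i(v)=\max_jv_j-v_i$. Arm $i$ is \emph{$\eps$-optimal} for $v$ if $\gap_i(v)\le\eps$. An algorithm observes independent copies of $\mu+Xg$, stops at a stopping time, and returns a set $S$ of at most $m$ arms. It solves $(\eps,\delta)$-BAR if $\Prob[\min_{i\in S}\gap_i(\mu)\le\eps]\ge1-\delta$ for all $\mu$. It solves $r$-BAR if $\E\min_{i\in S}\gap_i(\mu)\le r$ for all $\mu$.

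We write $i^*$ for a best arm. The empirical mean after $T$ rounds is $\bar Y=\mu+X\xi/\sqrt T$ with $\xi\sim\gamma$. If $A$ contains $i^*$ and $j$ maximizes $\bar Y$ over $A$, then
\begin{equation}\label{eq:leader}
\gap_j(\mu)\le\frac1{\sqrt T}\max_{i\in A}\ip{x_i-x_{i^*}}\xi.
\end{equation}

\begin{fact}\label{fact:net}
If every set of $N$ arms contains two at distance at most $s$, then the arms can be partitioned into fewer than $N$ cells of diameter at most $2s$.
\end{fact}
\begin{proof}
Take a maximal set of arms with pairwise distances greater than $s$, and assign each arm to a nearest member.
\end{proof}

\subsection{Handicaps}

For a set of arms $A$, a vector $b\in\R^A$ and $i\in A$, define the convex polyhedron
\[
K_i(b,\tau)=\{u\in\R^d:\ b_j+\ip{x_j}u\le b_i+\ip{x_i}u+\tau\text{ for all }j\in A\}.
\]
The vector $b$ is $(M,\tau)$-fair if $\gamma(K_i(b,\tau))\ge1/M$ for all $i\in A$. A restriction of a fair vector is fair. Taking $b=0$ and using Markov's inequality gives $\Psi_M\le2w([n])<\infty$ for $M\ge2$.

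\begin{lemma}[Dichotomy]\label{lem:dich}
Let $M\ge2$ and $\tau>0$. If no vector in $\R^A$ is $(M,\tau)$-fair, then some $b\in\R^A$ satisfies $\gamma(K_i(b,\tau))\le1/M$ for all $i\in A$.
\end{lemma}
\begin{proof}
Put $p_i(b)=\gamma(K_i(b,\tau))$. It is continuous because the $x_i$ are distinct. Choose $B>0$ with $\Prob[\ip{x_i-x_j}g\ge B-\tau]<1/M$ for all $i\ne j$.

Consider the map on $[0,B]^A$ that replaces each $b_i$ by $b_i+\frac1M-p_i(b)$, clipped to $[0,B]$. By Brouwer's theorem it has a fixed point $b$. There, $p_i(b)<1/M$ forces $b_i=B$, and $p_i(b)>1/M$ forces $b_i=0$. Since $b$ is not fair, some $b_j$ equals $B$. By the choice of $B$, every arm with $b_i=0$ has $p_i(b)<1/M$. Hence no arm has $p_i(b)>1/M$.
\end{proof}

\begin{lemma}\label{lem:fairwidth}
If a set $A$ of diameter at most $s$ has an $(M,\tau)$-fair vector, then $w(A)\le\tau+s\sqrt{2\log M}$.
\end{lemma}
\begin{proof}
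Let $i$ have the smallest handicap in $A$. The function $F(u)=\max_{j\in A}\ip{x_j-x_i}u$ is $s$-Lipschitz and has mean $w(A)$. It is at most $\tau$ on $K_i(b,\tau)$, a set of measure at least $1/M$. The lower tail bound in Fact~\ref{fact:conc} gives the claim.
\end{proof}

\section{An $(\eps,\delta)$-PAC Algorithm for Correlated BAR}

This section proves Theorem~\ref{thm:pac}. The two alternatives of Lemma~\ref{lem:dich} give its two parts.

\subsection{Upper Bound for $(\eps,\delta)$-BAR}

Algorithm~\ref{alg:main} adds artificial noise that is a constant factor larger than the true noise. The effect is that its $k$ trials behave almost as if each had been run on fresh data.

\begin{algorithm}[ht]
\caption{Handicapped perturbed leaders}\label{alg:main}
\textbf{Input:} an $(M,\tau)$-fair vector $b$, integers $T$ and $k$, and $\eta\in(0,1]$\\
\textbf{Output:} at most $k$ arms
\begin{algorithmic}[1]
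\State Observe $T$ rounds and compute the empirical mean $\bar Y$. Set $\rho=\eta/7$.
\For{$l=1,\dots,k$}
\State Draw $g_l\sim\gamma$ and let $j_l$ maximize $\bar Y_j+\frac1{\rho\sqrt T}\big(b_j+\sqrt{1-\rho^2}\,\ip{x_j}{g_l}\big)$ over $j\in[n]$.
\EndFor
\State \Return $\{j_1,\dots,j_k\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:upper}
If $\delta\ge M^{-6}$ and $k\ge M^{1+\eta}\log\frac2\delta$, then Algorithm~\ref{alg:main} retains a $\frac{7\tau}{\eta\sqrt T}$-optimal arm with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $z_l=\rho\xi+\sqrt{1-\rho^2}\,g_l$ and $K=K_{i^*}(b,\tau)$. The score vector of trial $l$ is $\mu+(b+Xz_l)/(\rho\sqrt T)$. If $z_l\in K$, comparing the scores of $j_l$ and $i^*$ gives
\[
\mu_{i^*}-\mu_{j_l}\le\frac{(b+Xz_l)_{j_l}-(b+Xz_l)_{i^*}}{\rho\sqrt T}\le\frac\tau{\rho\sqrt T}.
\]
Given $\xi$, the events $z_l\in K$ are independent, each of probability $f(\xi)=P_\rho K(\xi)$.

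Apply Fact~\ref{fact:hyper}(b) with $p=\frac2{2+\eta}$ and $a=\frac{14}\eta$. This is allowed because $\frac{1-p}{1+a}\ge\frac{\eta^2}{45}\ge\rho^2$. It gives $\E f(\xi)^{-a}\le M^{a(1+\eta/2)}$, so by Markov's inequality
\[
\Prob\big[f(\xi)<M^{-1-\eta}\big]\le M^{-a\eta/2}=M^{-7}\le\delta/2.
\]
When $f(\xi)\ge M^{-1-\eta}$, all trials miss $K$ with probability at most $\exp(-kM^{-1-\eta})\le\delta/2$.
\end{proof}

For Theorem~\ref{thm:pac}(a), take $k=m$, $T=1+\lfloor49\Psi_M^2/(\eta\eps)^2\rfloor$ and $\tau=\eta\eps\sqrt T/7$. Then $\tau>\Psi_M$, so a fair vector exists.

\begin{remark}[Computing handicaps]
For $\tau>\Psi_M$, a $(2M,2\tau)$-fair vector can be found by an ascending auction in the style of~\cite{Ber88}. Start from $b=0$. Estimate each $\gamma(K_i(b,2\tau))$ to within $\frac1{4M}$ by simulation. If some estimate is below $\frac3{4M}$, raise that $b_i$ by $\tau$ and repeat.

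To see that this stops, let $b^*$ be $(M,\tau)$-fair with minimum entry $0$. If $b\le b^*$ and $b_i>b_i^*-\tau$, then $K_i(b,2\tau)\supseteq K_i(b^*,\tau)$ and $b_i$ is not raised. So $b\le b^*$ throughout. Fairness for an arm with $b_i^*=0$ gives $\max_jb_j^*\le\tau+D\sqrt{2\log M}$, where $D$ is the diameter. With high probability the procedure therefore succeeds in time polynomial in $n$, $d$, $M$ and $D/\tau$.
\end{remark}

\subsection{Lower Bounds}

We use only a weak consequence of having an algorithm. Call the arms \emph{$(m,\eps)$-retainable} if, for every $\beta\in\R^n$, there is a randomized map $S_\beta$ from $\R^d$ to sets of at most $m$ arms such that
\[
\Prob\big[S_\beta(\vartheta+g)\text{ contains an $\eps$-optimal arm for }\beta+X\vartheta\big]\ge\tfrac14\qquad\text{for all }\vartheta\in\R^d.
\]

\begin{theorem}\label{thm:core}
If the arms are $(m,\eps)$-retainable, $\eta\in(0,1]$ and $M\ge(10m)^{1+\eta}$, then $\Psi_M\le C\eps/\eta$.
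\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pac}(b) from Theorem~\ref{thm:core}]
Suppose an algorithm solves $(\eps,\frac12)$-BAR with at most $T>0$ expected rounds on every instance. Cut it off after $k=\lfloor4T\rfloor$ rounds. It still succeeds with probability at least $\frac14$.

From $\vartheta+g$ we can compute $\mu+Xg/\sqrt{4T}$, where $\mu=(\beta+X\vartheta)/\sqrt{4T}$. If $k\ge1$, adding independent noise turns this into the empirical mean of $k$ rounds. The deviations of the rounds from their mean are independent of that mean, with a law free of $\mu$. So all $k$ rounds can be simulated.

Hence the arms are $(m,\eps\sqrt{4T})$-retainable, and $\Psi_M\le C\eps\sqrt{4T}/\eta$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:core}.

\subsubsection{Few Arms: Warm-up}

We test the algorithm against a Gaussian prior centered at a handicap vector.

\begin{lemma}\label{lem:prior}
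Suppose the arms are $(m,\eps)$-retainable. Let $A$ be a nonempty set of arms, let $b\in\R^A$, and let $(\theta,y)$ be $\rho$-correlated with $0<\rho<1$. There is a randomized map $S$ to subsets of $A$ of size at most $m$ such that
\[
\Prob\big[\theta\in K_i(b,\eps/\rho)\text{ for some }i\in S(y)\big]\ge\tfrac15.
\]
\end{lemma}
\begin{proof}
Extend $b$ by $b_j=-B$ outside $A$. Choose $B$ so large that, with probability at least $\frac{19}{20}$, no arm outside $A$ is $(\eps/\rho)$-optimal for $b+X\theta$.

Let $\sigma=\rho/\sqrt{1-\rho^2}\ge\rho$. Then $y/\sqrt{1-\rho^2}=\sigma\theta+g$ with $g$ independent of $\theta$. With probability at least $\frac14$, the set $S_{\sigma b}(\sigma\theta+g)$ contains an arm that is $\eps$-optimal for $\sigma(b+X\theta)$, hence $(\eps/\rho)$-optimal for $b+X\theta$. Let $S(y)$ be its intersection with $A$.
\end{proof}

The next lemma says that a weak observation cannot make any of a few unlikely events likely.

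\begin{lemma}\label{lem:list}
Let $E_1,\dots,E_N$ have Gaussian measure at most $1/M$, and let $(\theta,y)$ be $\rho$-correlated. For any randomized map $S$ to subsets of $[N]$ of size at most $m$, and any $q\ge1$,
\[
\Prob\big[\theta\in E_i\text{ for some }i\in S(y)\big]\le m\,N^{1/q}\,M^{-1/(1+\rho^2q)}.
\]
\end{lemma}
\begin{proof}
Condition on $y$ and on the randomness of $S$. By a union bound and Jensen's inequality, the probability is at most
\[
m\,\E\max_iP_\rho E_i(y)\le m\Big(\sum_i\E\,P_\rho E_i(y)^q\Big)^{1/q}.
\]
Now apply Fact~\ref{fact:hyper}(a).
\end{proof}

\begin{corollary}\label{cor:few}
Suppose the arms are $(m,\eps)$-retainable, and let $M_0=(6m)^4$. Every set $A$ of at most $M_0^4$ arms has an $(M_0,4\eps)$-fair vector.
\end{corollary}
\begin{proof}
Otherwise Lemma~\ref{lem:dich} gives $b\in\R^A$ with $\gamma(K_i(b,4\eps))\le1/M_0$ for all $i\in A$. Lemmas~\ref{lem:prior} and~\ref{lem:list}, with $\rho=\frac14$ and $q=16$, then give $\frac15\le mM_0^{1/4}M_0^{-1/2}=\frac16$.
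\end{proof}

This argument cannot be applied to all arms at once, because the factor $N^{1/q}$ would bring in a dependence on $n$. We first show that the arms fall into $\mathrm{poly}(m)$ small cells.

\subsubsection{Fair Handicaps Force Small Packings}

The \emph{barycenter} of a set $K$ with $\gamma(K)>0$ is $\bar u=\E[g\mid g\in K]$. A change of variables and Jensen's inequality give
\[
\gamma(K+v)\ge\gamma(K)\,e^{-\ip{\bar u}v-|v|^2/2}\qquad\text{for all }v\in\R^d.
\]
Taking $v=-\bar u$ shows that $|\bar u|^2\le2\log(1/\gamma(K))$. Taking $v=\alpha\bar u$ with $\alpha\ge0$ then shows that
\begin{equation}\label{eq:shift}
\gamma(K+\alpha\bar u)\ge\gamma(K)^{(1+\alpha)^2}.
\end{equation}

The following lemma bounds packings in the polar of $K-\bar u$. It has no dependence on $d$, and $\gamma(K)$ appears with exponent exactly $-1$.

\begin{lemma}\label{lem:polar}
Let $K$ have positive measure and barycenter $\bar u$. Suppose $z_1,\dots,z_L$ have pairwise distances at least $s>0$, and $\ip{z_l}{u-\bar u}\le a$ for all $l$ and all $u\in K$. Then
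\[
L\le\frac2{\gamma(K)}\exp\Big(\frac as\sqrt{8\log L}\Big).
\]
\end{lemma}
\begin{proof}
Assume $L\ge2$ and put $t=\sqrt{8\log L}/s$. Define
\[
f(u)=\mathbf 1[u+\bar u\in K]\,e^{-|u+\bar u|^2/2},\qquad h(v)=e^{-ta}\max_le^{-|v-\bar u-tz_l|^2/2}.
\]
Then $\int uf(u)\,du=0$ and $\int f=(2\pi)^{d/2}\gamma(K)$. If $u+\bar u\in K$, then for every $v$ and $l$,
\begin{align*}
\ip uv&=\ip u{v-\bar u-tz_l}+\ip u{\bar u}+t\ip u{z_l}\\
&\le\tfrac12|v-\bar u-tz_l|^2+\tfrac12|u|^2+\ip u{\bar u}+ta\\
&\le\tfrac12|v-\bar u-tz_l|^2+\tfrac12|u+\bar u|^2+ta.
\end{align*}
Thus $f(u)h(v)\le e^{-\ip uv}$.

Split $\int h$ over the Voronoi cells of the points $\bar u+tz_l$. A standard Gaussian centered at one of these points leaves its cell with probability at most $(L-1)\cdot\frac12e^{-t^2s^2/8}\le\frac12$. Hence $\int h\ge(2\pi)^{d/2}e^{-ta}L/2$, and Fact~\ref{fact:santalo} finishes the proof.
\end{proof}

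\begin{proposition}\label{prop:packing}
Let $M\ge2$ and $\eta\in(0,1]$. Take $\kappa=2$, or take $\kappa=1$ if the squared distances satisfy the triangle inequality. If a set $A$ of $N=\lceil2M^{\kappa+\eta}\rceil$ arms has an $(M,\tau)$-fair vector, then two of its arms are at distance at most $C_\eta\tau/\sqrt{\log M}$.
\end{proposition}
\begin{proof}
Let $s$ be the least distance in $A$, let $b$ be the fair vector, and put $\alpha=\eta/12$. Write $K_i=K_i(b,\tau)$, and let $\bar u_i\in K_i$ be its barycenter.

\emph{Step 1: many arms lie in one polar.} By~\eqref{eq:shift}, each $K_i+\alpha\bar u_i$ has measure at least $M^{-(1+\alpha)^2}\ge M^{-1-\eta/4}$. By averaging, some point $y$ lies in $K_i+\alpha\bar u_i$ for all $i$ in a set $B\subseteq A$ with
\begin{equation}\label{eq:B}
|B|\ge NM^{-1-\eta/4}.
\end{equation}
For $i\in B$, write $y=u_i+\alpha\bar u_i$ with $u_i\in K_i$. By convexity, $v=y/(1+\alpha)$ belongs to $K_i$ for every $i\in B$.

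Fix $o\in B$ and any $u\in K_o$. The point $v'=(u_o+\alpha u)/(1+\alpha)$ also belongs to $K_o$. For $i\in B$, we therefore have
\[
b_i+\ip{x_i}{v'}\le b_o+\ip{x_o}{v'}+\tau\qquad\text{and}\qquad b_o+\ip{x_o}v\le b_i+\ip{x_i}v+\tau.
\]
Adding these gives $\ip{x_i-x_o}{v'-v}\le2\tau$. Since $v'-v=\frac\alpha{1+\alpha}(u-\bar u_o)$,
\begin{equation}\label{eq:polar}
\ip{x_i-x_o}{u-\bar u_o}\le4\tau/\alpha\qquad\text{for all }i\in B,\ u\in K_o.
\end{equation}

\emph{Step 2: a polar holds few separated arms.} Put $k=1$ if $\kappa=2$, and $k=\lceil4/\eta\rceil$ if $\kappa=1$. We claim that
\begin{equation}\label{eq:Bupper}
|B|\le2M^{1/k}\exp\Big(\frac{12\cdot3^k\,\tau\sqrt{\log N}}{\alpha s}\Big).
\end{equation}
For $\kappa=2$, this follows from~\eqref{eq:polar} and Lemma~\ref{lem:polar}.

For $\kappa=1$, we use the slab property of Danzer and Gr\"unbaum~\cite{DG62}. The triangle inequality for squared distances says that $\ip{x_i-x_l}{x_j-x_l}\ge0$ for all $i,j,l$. Consequently, for $e=x_i-x_j$, all the numbers $\ip{x_l}e$ lie between $\ip{x_j}e$ and $\ip{x_i}e$. This interval has length $|e|^2$.

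Consider the $|B|^k$ points
\[
\sum_{l=0}^{k-1}3^{-l}(x_{i_l}-x_o),\qquad(i_0,\dots,i_{k-1})\in B^k.
\]
Suppose two sequences first differ at position $l$, with entries $i$ and $j$, and let $e=x_i-x_j$. The difference of the two points has inner product with $e$ at least
\[
\Big(3^{-l}-\sum_{l'>l}3^{-l'}\Big)|e|^2\ge\tfrac12\,3^{-l}|e|^2.
\]
So the points have pairwise distances at least $\frac12\,3^{1-k}s$. By~\eqref{eq:polar}, Lemma~\ref{lem:polar} applies to them with $a=6\tau/\alpha$. Taking $k$-th roots gives~\eqref{eq:Bupper}.

\emph{Step 3: comparison.} In both cases $1+\frac\eta4+\frac1k\le\kappa+\frac\eta2$. Since $N\ge2M^{\kappa+\eta}$, inequalities~\eqref{eq:B} and~\eqref{eq:Bupper} yield
\[
\frac\eta2\log M\le\frac{12\cdot3^k\,\tau\sqrt{\log N}}{\alpha s}.
\]
As $N\le M^5$, we conclude that $s\le C3^k\tau/(\eta^2\sqrt{\log M})$.
\end{proof}

\subsubsection{Lower Bound for Any Number of Arms}

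We also need small cells to have small width.

\begin{lemma}\label{lem:local}
If the arms are $(m,\eps)$-retainable, then every set $A$ of diameter at most $s$ satisfies $w(A)\le4\eps+12s\sqrt{\log(25m)}$.
\end{lemma}
\begin{proof}
Fix $o\in A$ and put $F(u)=\max_{i\in A}\ip{x_i-x_o}u$. This function is $s$-Lipschitz with mean $w=w(A)$. Apply Lemma~\ref{lem:prior} with $b=0$ and $\rho=\frac12$, and write $\theta=\frac12y+\frac{\sqrt3}2\xi$. With probability at least $\frac15$, some $i\in S(y)$ satisfies
\[
F(\theta)\le2\eps+\ip{x_i-x_o}\theta\le2\eps+\tfrac12F(y)+\tfrac{\sqrt3}2\ip{x_i-x_o}\xi.
\]
By Fact~\ref{fact:conc}, each of the bounds $F(\theta)\ge w-5s$ and $F(y)\le w+5s$ fails with probability at most $\frac1{25}$. Since $\xi$ is independent of $S(y)$, the same is true of the bound $\max_{i\in S(y)}\ip{x_i-x_o}\xi\le s\sqrt{2\log(25m)}$.

All four events therefore occur together with positive probability. Hence $\frac w2\le2\eps+\frac{15}2s+s\sqrt{2\log(25m)}$, which implies the claim.
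\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $M_0=(6m)^4$. By Corollary~\ref{cor:few}, every set of $2M_0^3$ arms has an $(M_0,4\eps)$-fair vector. Apply Proposition~\ref{prop:packing} with $\kappa=2$ and $\eta=1$, and then Fact~\ref{fact:net}. We obtain a partition $\mathcal P$ into $N\le(6m)^{16}$ cells of diameter at most $C\eps/\sqrt{\log(6m)}$. By Lemma~\ref{lem:local}, every cell has width at most $C\eps$.

For any choice of representatives $i_A\in A$, define
\[
D(u)=\max_{A\in\mathcal P}\max_{j\in A}\ip{x_j-x_{i_A}}u\ge0.
\]
Fact~\ref{fact:conc} gives $\E D(g)\le C_1\eps$ for a universal constant $C_1$.

Set $\rho=\eta/12$ and $\tau=\eps/\rho+10C_1\eps$, and suppose that $\Psi_M>\tau$. By Lemma~\ref{lem:dich}, some $b\in\R^n$ has $\gamma(K_i(b,\tau))\le1/M$ for every arm $i$. Let $i_A$ be an arm with the largest handicap in $A$. For $j\in A$ and all $u$,
\[
\gap_{i_A}(b+Xu)\le\gap_j(b+Xu)+D(u).
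\]
Take the map of Lemma~\ref{lem:prior} for $b$, and replace each retained arm by the representative of its cell. By Markov's inequality, $D(\theta)\le10C_1\eps$ with probability at least $\frac9{10}$. So with probability at least $\frac1{10}$, the new set contains a representative $i$ with $\theta\in K_i(b,\tau)$.

There are only $N$ representatives. Lemma~\ref{lem:list} with $q=48/\eta$ gives
\[
\tfrac1{10}\le m\,(6m)^{\eta/3}M^{-1/(1+\eta/3)}.
\]
Thus $M\le(10m)^{(1+\eta/3)^2}<(10m)^{1+\eta}$, a contradiction. Therefore $\Psi_M\le\tau\le C\eps/\eta$.
\end{proof}

\section{$r$-BAR}

We now turn to the expected gap and compare Algorithm~\ref{alg:main} with clustering.

\subsection{Sample Complexity for $r$-BAR}

By Markov's inequality, an algorithm for $r$-BAR solves $(2r,\frac12)$-BAR. So Theorem~\ref{thm:rbar}(b) follows from Theorem~\ref{thm:pac}(b).

For the upper bound, we must control the loss when Algorithm~\ref{alg:main} fails. We do so by also keeping the leaders of a coarse clustering.

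\begin{proof}[Proof of Theorem~\ref{thm:rbar}(a)]
Let $T=1+\lfloor256\Psi_M^2/(\eta r)^2\rfloor$ and $\tau=\eta r\sqrt T/16>\Psi_M$. Fix an $(M,\tau)$-fair vector $b$ and write $K_i=K_i(b,\tau)$.

On $K_i\cap K_j$ we have $|b_i-b_j+\ip{x_i-x_j}u|\le\tau$. Bounding the Gaussian density gives $\gamma(K_i\cap K_j)\le\tau/|x_i-x_j|$. If $2M$ arms had pairwise distances greater than $2M^2\tau$, then Bonferroni's inequality would give
\[
\gamma\Big(\bigcup_iK_i\Big)\ge2-\binom{2M}2\frac1{2M^2}>1.
\]
By Fact~\ref{fact:net}, there is thus a partition into fewer than $2M$ cells of diameter at most $4M^2\tau$.

Run Algorithm~\ref{alg:main} with $k=\lceil M^{1+\eta}\log(2M^6)\rceil$, and also retain the empirical leader of every cell. This keeps at most $7M^{1+\eta}\log M+2M\le m$ arms.

Let $A$ be the cell of $i^*$, and put $L=\max_{i\in A}\ip{x_i-x_{i^*}}\xi$. By Fact~\ref{fact:conc} and Lemma~\ref{lem:fairwidth},
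\[
(\E L^2)^{1/2}\le w(A)+4M^2\tau\le9M^3\tau.
\]
By Lemma~\ref{lem:upper}, the retained gap is at most $7\tau/(\eta\sqrt T)$ outside an event of probability at most $M^{-6}$. By~\eqref{eq:leader}, it is always at most $L/\sqrt T$. The Cauchy--Schwarz inequality bounds its expectation by
\[
\frac{7\tau}{\eta\sqrt T}+\frac{9M^3\tau\cdot M^{-3}}{\sqrt T}\le\frac{16\tau}{\eta\sqrt T}=r.\qedhere
\]
\end{proof}

\subsection{Retention by Clustering}

\begin{proof}[Proof of the bounds in Theorem~\ref{thm:cluster}]
By~\eqref{eq:leader}, clustering with an optimal partition has expected gap at most $W_m/\sqrt T$. This is the upper bound.

For the lower bound, let $M=\lceil(10m)^{1+\eta/4}\rceil$ and $\tau>\Psi_M$. Apply Proposition~\ref{prop:packing} with $\eta/4$ in place of $\eta$, and then Fact~\ref{fact:net}. This partitions the arms into at most $\lceil2M^{\kappa+\eta/4}\rceil\le Cm^{\kappa+\eta}$ cells of diameter at most $C_\eta\tau/\sqrt{\log M}$.

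By Lemma~\ref{lem:fairwidth}, each cell has width at most $C_\eta\tau$. Hence $W_N\le C_\eta\Psi_M$, and Theorem~\ref{thm:rbar}(b) completes the proof.
\end{proof}

\subsection{Difference between Handicaps and Metric Entropy}\label{sec:diff}

Consider the \emph{line}, where $d=1$ and $x_i=i/n$. A partition into $N\le n/2$ cells has a cell of diameter at least $\frac1{2N}$. A subset of the line with diameter $s$ has width $s/\sqrt{2\pi}$, so $W_N\ge\frac1{6N}$.

Now take $b_i=-x_i^2/2$. Then $\gap_i(b+Xg)\le(g-x_i)^2/2$. Also $\Prob[|g-x_i|\le u]\ge u/10$ for $0\le u\le1$. Therefore
\begin{equation}\label{eq:line}
\Psi_M\le50/M^2\qquad\text{for }M\ge10.
\end{equation}

By Theorem~\ref{thm:rbar}(a), the sample complexity on the line is at most $1+m^{-4+o(1)}/r^2$, uniformly in $n$. Suppose the lower bound of Theorem~\ref{thm:cluster} held with $N=O(m^\zeta)$ for some $\zeta<2$. For large $n$ it would give $\Omega(m^{-2\zeta}/r^2)$, which is a contradiction for large $m$ and small $r$. This proves the last assertion of Theorem~\ref{thm:cluster}.

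A perturbation that barely changes the metric removes this advantage.

\begin{proposition}\label{prop:metric}
There are two covariances on $n$ arms, with all distances equal up to a factor $\sqrt3$, for which the following holds. With $T$ rounds and $r=1/(10n\sqrt T)$, $r$-BAR can be solved with $m=n^{1/2+o(1)}$ for the first and requires $m>n/2$ for the second.
\end{proposition}
\begin{proof}
The first is the line. The claim follows from~\eqref{eq:line} and Theorem~\ref{thm:rbar}(a), with $M=\lceil C\sqrt{n/\eta}\,\rceil$ and $\eta$ arbitrarily small.

For the second, add $I/n^2$ to the covariance. Each squared distance grows by $2/n^2$, so it at most triples. Suppose $m\le n/2$. Under $\mu=0$, some arm $i$ is dropped with probability at least $\frac12$. Raise its mean to $\Delta=1/(2n\sqrt T)$.

Since $\Sigma\succeq I/n^2$, the KL divergence between the two experiments is at most $Tn^2\Delta^2/2=\frac18$. By Pinsker's inequality, arm $i$ is still dropped with probability at least $\frac14$. The expected gap is then at least $\Delta/4>r$.
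\end{proof}

\section{Retention in Linear Bandits}\label{sec:linear}

Let the arms have distinct features $a_1,\dots,a_n$ spanning $\R^d$. Pulling arm $i$ reveals only $\beta_i+\ip{a_i}\vartheta+N(0,1)$. The parameter $\vartheta\in\R^d$ is unknown. The offsets $\beta_i$, which may represent prices, are known. We measure the expected number of pulls in the worst case over $\beta$ and $\vartheta$.

By the Kiefer--Wolfowitz theorem~\cite[Theorem 21.1]{LS20}, there is a distribution $\lambda$ on at most $d^2$ arms such that $V=\sum_i\lambda_ia_ia_i^\top$ satisfies $a_i^\top V^{-1}a_i\le d$ for all $i$. Let $\Psi_M$ be the handicap number of the vectors $x_i=V^{-1/2}a_i$.

\begin{corollary}\label{cor:linear}
For every such action set, the upper bounds of Theorems~\ref{thm:pac} and~\ref{thm:rbar} hold for the number of pulls after adding $d^2$. Their lower bounds hold for all adaptive algorithms after dividing by $d$.
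\end{corollary}
\begin{proof}
Reparametrize so that the features are the $x_i$. For the upper bounds, pull arm $i$ exactly $\lceil T\lambda_i\rceil$ times. The least squares estimate $\hat\vartheta$ has covariance at most $I/T$. Add independent noise to make it exactly $I/T$. Then $\beta+X\hat\vartheta$ is distributed as $\bar Y$, which is all that our algorithms use.

For the lower bounds, take an $(\eps,\frac12)$-BAR algorithm with at most $T$ expected pulls, and cut it off after $\lfloor4T\rfloor$ pulls. Let $i_t$ be the arms pulled and $R_t$ the rewards. The random matrix $Q=\sum_tx_{i_t}x_{i_t}^\top$ satisfies $Q\preceq LI$ for $L=4dT$. After the algorithm stops, draw one more observation $Z\sim N((LI-Q)\vartheta,\,LI-Q)$, and put
\[
U=Z+\sum_t(R_t-\beta_{i_t})\,x_{i_t}.
\]
The likelihood ratio of the whole transcript against $\vartheta=0$ is $\exp(\ip\vartheta U-L|\vartheta|^2/2)$, so $U$ is sufficient. The ratio has mean one for every $\vartheta$. Hence $U\sim N(0,LI)$ when $\vartheta=0$, and $U\sim N(L\vartheta,LI)$ in general.

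The output can therefore be simulated from $U/\sqrt L=\sqrt L\,\vartheta+g$. After rescaling $\beta$ and $\vartheta$, the arms are $(m,\eps\sqrt{4dT})$-retainable, and Theorem~\ref{thm:core} applies. The bound for $r$-BAR follows by Markov's inequality.
\end{proof}

\section{Conclusion and Future Work}

For jointly Gaussian arms, the cost of retention is decided by whether the arms can be handicapped so that each has a chance of about $1/m$ to nearly win. This criterion gives an algorithm and a matching lower bound for every covariance. It also shows that fixed clusters lose at most a square in the number of retained arms, up to an arbitrarily small additional power.

Three questions remain open. The first is to remove the exponent $\eta$ while keeping constant factors in the number of rounds. This would be needed to treat $m=\Theta(n)$ as precisely as~\cite{CHZ25} does for unrelated arms. The second is the dependence on $\delta$ when it is smaller than any power of $1/m$. The third is to close the factor $d$ in Corollary~\ref{cor:linear}, which calls for a version of the handicap number that accounts for adaptive sampling.

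\end{document}
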